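\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}{Conjecture}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Pair-Matching: Leading Constants and Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pair-matching, a learner queries $T$ distinct pairs of nodes in a hidden two-community stochastic block model, at most $B$ per node, and pays for every pair that straddles the communities. Giraud, Issartel, Leh\'ericy and Lerasle found the optimal regret up to constant factors, assuming that the ratio $p/q$ of the connection probabilities is bounded and that the signal strength is known. We remove both assumptions and study the leading constant.

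For balanced communities and a weak signal, a polynomial-time strategy that knows neither $p$ nor $q$ has regret at most $(1+o(1))(\sqrt{2T}\vee 2T/B)/\kl(q,p)$ in the sublinear regime. This is exactly optimal when $q/p\to0$. No strategy can save more than $7\%$ when $q/p\to1$, or more than $25\%$ at any ratio. For unbalanced communities the bound is multiplied by the ratio of their sizes, and it is exactly optimal on an explicit region of parameters. The lower bounds rest on a potential function of the joint posterior and on a pinning lemma for adaptively chosen pairs.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the links of a network can only be tested one by one, a test serves two purposes: it may uncover a link, and it indicates where to look next. Giraud, Issartel, Leh\'ericy and Lerasle \cite{GILL} formalized this trade-off as the pair-matching problem and found the order of its optimal regret. Two questions remain for anyone who has to pay for the tests. How many of them must actually be wasted? Can that number be reached without knowing the model parameters?

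\subsection{Problem}
Nodes belong to two hidden communities. A pair is linked with probability $p$ inside a community and $q<p$ across. A strategy queries $T$ distinct pairs sequentially, using each node at most $B$ times. Its sampling regret is the expected number of queried pairs that lie across. Let $R^*$ be the smallest achievable sampling regret and put $s=(p-q)^2/(p+q)$.

The main theorem of \cite{GILL} concerns balanced communities with $p/q\le\rho^*$ and $s\le 1/(32(1+\rho^*))$. It states that
\begin{equation}\label{eq:old}
R^*\ \ge\ \frac1{32}\left[\frac{\sqrt T\vee (T/B)}{32(1+\rho^*)s}\wedge T\right],
\end{equation}
and that a polynomial-time strategy attains this order with an unspecified constant. That strategy receives $s$ as an input and spends at least $2200/s$ queries on each node it screens. For unknown $s$, the paper offers a heuristic without a guarantee.

\subsection{Contribution}
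Let $\lambda\le1$ be the ratio of the community sizes, and let $\kl$ be the Kullback--Leibler divergence between Bernoulli laws.

Theorem~\ref{thm:rate} shows that the rate in \eqref{eq:old} holds for all $0\le q<p\le1/2$, with constants free of $p/q$. It is attained by one polynomial-time strategy whose only inputs are $T$, $B$ and the number of nodes.

Theorem~\ref{thm:const} is our main result. In the sublinear regime, with a large pool of nodes and $s\to0$, it gives
\begin{equation}\label{eq:new}
(\gamma-o(1))\,\lambda\,\frac{\sqrt{2T}\vee(2T/B)}{\kl(q,p)}\ \le\ R^*\ \le\ (1+o(1))\,\lambda\,\frac{\sqrt{2T}\vee(2T/B)}{\kl(q,p)},
\end{equation}
and the same strategy achieves the upper bound. The factor $\gamma$ is an explicit function of $\lambda$ and $r=\lim q/p$, and it always exceeds $3/4$. It equals $1$, so that \eqref{eq:new} is an exact equivalent, if $r=0$ or $\lambda\le r/(1+r)$.

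Outside this region we do not obtain the exact constant. For balanced communities the factor is as follows (rounded down).
\[
\begin{array}{c|ccccc}
r&0&0.01&1/4&1/2&1\\\hline
\gamma&1&0.95&0.81&0.87&0.93
\end{array}
\]

\subsection{Related literature}
The closest work is \cite{GILL}, and we know of no later improvement of its main theorem. Our strategy keeps its three steps: cluster a small core, screen new nodes against the core, and pair the survivors.

Adaptive pair queries have also been studied for recovering all the labels \cite{YP,MS,XH}. There every query is charged, whereas here queries inside a community are free. Matching bandits \cite{Sen} and online team formation \cite{EBK} do consider regret, but they allow a pair to be played repeatedly.

Our screening step is Wald's sequential test \cite{Wald}, restarted on a new node after each rejection. This is the classical way to search for a good item in a reservoir \cite{LPXG,CK}. The core is clustered by a semidefinite program, which we analyse with Grothendieck's inequality following Gu\'edon and Vershynin \cite{GV}.

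The lower bounds borrow three ideas. Revealing a few random labels makes the posterior nearly pairwise independent; this is the pinning, or correlation rounding, method of Montanari \cite{Mon} and Raghavendra and Tan \cite{RT}. Those results concern a typical pair, and we prove a version for pairs chosen by the strategy. Our one-node potential is modelled on the Bayes regret in Feldman's two-armed bandit \cite{Fel}. Finally, the comparison with the case $q=0$ splits edges as in the random-cluster representation \cite{FK}.

\subsection{Organization and notation}
Section~\ref{sec:set} fixes the setting and Section~\ref{sec:warm} explains where the constant comes from. Section~\ref{sec:main} contains the theorems and the algorithm, and Section~\ref{sec:disc} discusses what is left open. The proofs of the theorems are in the appendix.

Logarithms are natural, $H$ is Shannon entropy and $h$ is binary entropy. The letters $c,C$ denote positive constants that may change from line to line and depend only on the proportions of the communities. The same holds for the constants implicit in $\asymp$.

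\section{Setting and Problem Formalization}\label{sec:set}

\subsection{The Block Model}
Fix $\alpha\in[1/2,1)$, and put $\beta=1-\alpha$ and $\lambda=\beta/\alpha$. There are $n$ nodes with labels $x_i\in\{0,1\}$, of which exactly $\alpha n$ equal $0$. The theorems of \cite{GILL} treat $\alpha=1/2$. A pair $e=\{i,j\}$ is \emph{bad} if $x_i\ne x_j$. Given the labels, the answers $A_e$ are independent Bernoulli variables, with mean $q$ for bad pairs and $p$ for the others. We assume $0\le q<p\le1/2$, and set $\delta=p-q$ and
\begin{equation}\label{eq:D}
D=\kl(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}=\int_q^p\frac{z-q}{z(1-z)}\,dz .
\end{equation}
The integrand lies between $(z-q)/p$ and $2\delta/p$. Hence
\begin{equation}\label{eq:Ds}
\frac{\delta^2}{2p}\le D\le\frac{2\delta^2}{p}\qquad\text{and}\qquad \frac s2\le D\le4s .
\end{equation}
Also $D\le\log2$.

\subsection{Strategies and Regret}
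A strategy $\psi$ chooses pairs $e_1,\dots,e_T$, each as a function of the earlier answers and of internal randomness. We impose the three conditions of \cite{GILL}.
\begin{description}
\item[(NR)] No pair is queried twice.
\item[(SpS)] No node belongs to more than $B$ queried pairs. The unconstrained problem is $B=\infty$.
\item[(IL)] The law of the queries is equivariant under permutations of the nodes.
\end{description}
Condition (IL) can always be enforced by shuffling the nodes first. Under it, the expected number $R(\psi)$ of bad queries is the same for every labelling, so we may take the labelling uniformly at random. We write $R^*=\inf_\psi R(\psi)$. The expected number of discovered edges is $pT-\delta R(\psi)$.

The results involve three quantities:
\[
d=B\wedge\sqrt{2T},\qquad M=\frac{2T}{d}=\sqrt{2T}\vee\frac{2T}B,\qquad \Lambda=Dd .
\]
Up to rounding, $M$ is the smallest number of nodes that can carry $T$ queries, and $d$ is their degree. Since $M/D=2T/\Lambda$, the sublinear regime is $\Lambda\to\infty$.

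\section{Warm-up: The Price of One Node}\label{sec:warm}
Suppose that $p$, $q$ and many nodes of label $0$ are known. To recruit one more such node, query a candidate against the known ones and reject it as soon as the evidence turns slightly against it. Given answers $A_1,A_2,\dots$ and a threshold $\chi>0$, put
\begin{equation}\label{eq:sprt}
Y_j=\sum_{i\le j}\Big(A_i\log\frac pq+(1-A_i)\log\frac{1-p}{1-q}\Big),\qquad \tau=\inf\{j:Y_j\le-\chi\}.
\end{equation}
Write $\P_p$ and $\P_q$ for the laws of i.i.d.\ answers with means $p$ and $q$. The following consequences of Wald's identities are standard.

\begin{lem}\label{lem:sprt}
For $0<q<p<1$, we have $\P_p(\tau=\infty)\ge1-e^{-\chi}$ and
\[
\frac{\E_q\tau}{\P_p(\tau=\infty)}\le\frac{1-q}{1-p}\,\frac{e^\chi}{\kl(q,p)},\qquad
\P_q(\tau>k)\le\exp\Big(\frac\chi2-\frac k2(\sqrt p-\sqrt q)^2\Big).
\]
\end{lem}
\begin{proof}
Under $\P_q$ the time $\tau$ is integrable, $\chi\le-Y_\tau\le\chi+\log\frac{1-q}{1-p}$, and $\E_q[-Y_\tau]=\kl(q,p)\E_q\tau$. A change of measure gives $\P_p(\tau=\infty)=\E_q[1-e^{Y_\tau}]$. This yields the first claim, and the second follows from $1-e^{-y}\ge ye^{-y}$. The third is Markov's inequality for $e^{Y_k/2}$.
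\end{proof}

Only candidates of label $1$ create regret, and there are $\lambda$ of them per candidate of label $0$. For small $\chi$ and $\delta$, a recruit therefore costs about $\lambda/D$ bad queries, and $M$ recruits cost $\lambda M/D$. Most candidates of label $0$ are rejected too, but these rejections are free.

\section{Optimal Pair-Matching with Unknown Parameters}\label{sec:main}

\subsection{Main Results}
Let $\psi^*$ be the strategy of Section~\ref{sec:algo}. It runs in polynomial time and does not use $p$, $q$ or $\alpha$.

\begin{thm}\label{thm:rate}
There are $c_0,c_1,c_2>0$, depending only on $\alpha$, such that for all $0\le q<p\le1/2$ and $T,B\ge1$ with $M\le c_0n$,
\[
c_1\Big(T\wedge\frac MD\Big)\le R^*\le R(\psi^*)\le c_2\Big(T\wedge\frac MD\Big).
\]
The lower bound does not require $M\le c_0n$.
\end{thm}

By \eqref{eq:Ds}, this is the rate of \cite{GILL}. Up to constants, $M\le c_0n$ is their condition $T\le cn(B\wedge n)$.

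For $\kappa\in[1,2]$, define
\begin{equation}\label{eq:g}
g(\kappa)=\int_0^\beta\frac{1\wedge\kappa(1-u)}{(1-u)^2}\,du=
\begin{cases}\lambda&\text{if }\kappa\alpha\ge1,\\ \kappa-1-\kappa\log(\kappa\alpha)&\text{otherwise.}\end{cases}
\end{equation}
For $r\in[0,1]$, define
\[
\gamma=\max\Big\{\frac1\lambda\,g\Big(1+\frac r{1+r}\Big),\ 1+\frac{r\log r}{1-r}\Big\},
\]
where the second term is $1$ at $r=0$ and $0$ at $r=1$.

\begin{thm}\label{thm:const}
Fix $\alpha$, and let $(n,T,B,p,q)$ vary so that $\Lambda\to\infty$ and $M/n\to0$.
\begin{enumerate}
\item[(i)] Without further assumption,
\[
(1-o(1))\log(1+\lambda)\frac MD\le R^*\le R(\psi^*)\le(1+o(1))\frac{1-q}{1-p}\,\frac{\lambda M}D .
\]
\item[(ii)] If $D\to0$ and $q/p\to r$, then
\[
(\gamma-o(1))\frac{\lambda M}D\le R^*\le R(\psi^*)\le(1+o(1))\frac{\lambda M}D .
\]
\item[(iii)] Always $\gamma>3/4$. If $r=0$ or $\lambda\le r/(1+r)$, then $\gamma=1$, and (ii) becomes
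\[
R^*\sim R(\psi^*)\sim\lambda\,\frac{\sqrt{2T}\vee(2T/B)}{\kl(q,p)} .
\]
\end{enumerate}
\end{thm}

The condition $D\to0$ is equivalent to $p-q\to0$. It covers all sparse graphs, and dense graphs with a small contrast. When $q/p\to1$, the constant is exact as soon as one community is at least twice as large as the other, and for balanced communities $\gamma=\frac12+\frac32\log\frac43=0.931\ldots$

The difficulty is in the lower bound. A query between two uncertain nodes informs about both but is paid for once. An argument that changes the labels of one or two nodes at a time, as in \cite{GILL}, counts such a query at both endpoints and loses a factor of two. We follow the joint posterior instead, and put a price on the correlations that these queries create.

\subsection{Algorithm}\label{sec:algo}
Put $\xi=\sqrt{M/n}$ and $J=\lfloor M/d\rfloor\ge1$. Split $T$ into integers $T_1,\dots,T_J$ that differ by at most one, so that $d^2/2-1\le T_j\le d^2+1$. After shuffling the nodes, $\psi^*$ runs the block below for $j=1,\dots,J$. Block $j$ ends as soon as it has made $T_j$ queries. To \emph{draw} a node means to choose it uniformly among those never drawn before.

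\paragraph{Step 1: a core of data-driven size.}
\begin{enumerate}
\item Draw $\lfloor d/2\rfloor$ nodes. Let $m$ increase through the powers of two in $[d^{1/3},d/2]$.
\item For each $m$, query the remaining pairs among the first $m$ of these nodes. Let $A$ be their adjacency matrix and $\Pi=\mathrm{Id}-\one\one^\top/m$. Let $\hat X$ maximize $\langle\Pi A\Pi,X\rangle$, within an additive error $1$, over positive semidefinite $X$ with unit diagonal. Stop at the first $m$ such that
\begin{equation}\label{eq:stop}
\frac{\langle\Pi A\Pi,\hat X\rangle}{\sqrt{m(\one^\top A\one+m)}}\ge\Big(\frac dm\Big)^{1/4}.
\end{equation}
\item Among the sign vectors $v\in\{\pm1\}^m$ of the rows of $\hat X$, choose one minimizing the entrywise norm $\|\hat X-vv^\top\|_1$. Let $K$ be its larger class and $K'$ the other. Set
\[
\hat p=\frac{\one_K^\top A\one_K}{|K|^2},\qquad \hat q=\frac{\one_K^\top A\one_{K'}}{|K||K'|}.
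\]
\end{enumerate}

\paragraph{Step 2: sequential screening.} Set
\begin{gather*}
\eta=(m/d)^{1/12},\qquad \chi=\eta\vee\xi,\qquad \tilde p=\hat p-\eta(\hat p-\hat q),\qquad\tilde q=\hat q+\eta(\hat p-\hat q),\\
k=\lceil\eta^5m\rceil,\qquad d'=2\lfloor(d-k)/2\rfloor,\qquad L=\lceil2T_j/d'\rceil,\qquad W=\lceil36d/\chi\rceil .
\end{gather*}
Draw candidates one at a time, at most $W$ of them, until $L$ are accepted. For each candidate, run the test \eqref{eq:sprt} with parameters $(\tilde p,\tilde q,\chi)$. Reject it at time $\tau$ if $\tau\le k$, and otherwise accept it after $k$ queries. Each query pairs the candidate with a uniformly chosen \emph{available} node of $K$. A node is available if it has not met this candidate and has been used fewer than $\lfloor d/2\rfloor$ times in Step 2.

\paragraph{Step 3: pairing the accepted nodes.} Place the $L$ accepted nodes on a cycle and query all pairs at cyclic distance at most $d'/2$. When $2\le d'<L$, this provides $Ld'/2\ge T_j$ pairs.

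\paragraph{Fallback.} If an instruction cannot be carried out, spend the rest of the block's budget on disjoint cliques of $\lfloor d\rfloor+1$ newly drawn nodes. This includes the cases where \eqref{eq:stop} is never met, $0<\tilde q<\tilde p<1$ fails, or fewer than $L$ candidates are accepted.

\medskip
Blocks share no nodes, so classification errors cannot accumulate across blocks. This replaces the iterated expansion used in \cite{GILL} to enforce (SpS).

\section{Discussion}\label{sec:disc}
The potential used in the lower bound gives a weight $\kappa$ to the entropy of the joint posterior. It yields the exact constant when $\kappa\ge1/\alpha$, so balanced communities call for $\kappa=2$. When $q=0$, an observed edge identifies its two endpoints, and merging them allows $\kappa=2$. When $q>0$, our two-node inequality allows only $\kappa=1+q/(p+q)$. We believe that this loss comes from the proof.

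\begin{conj}
Under the assumptions of Theorem~\ref{thm:const}(ii), $R^*\sim\lambda M/D$ for all $\alpha$ and $r$.
\end{conj}

For fixed $p$ and $q$, Theorem~\ref{thm:const}(i) determines the regret within a factor $2/\log2<3$. The leading constant is also open when $M$ is comparable to $n$, since nodes can then no longer be discarded freely.

\appendix

\section{Proof of the Lower Bounds}

\subsection{Disclosing a Few Labels}
Take the labelling uniformly at random, and fix a strategy satisfying (NR) and (SpS), with regret $R$. By conditioning on its internal randomness, we may assume that it is deterministic. By exchangeability, we may assume that whenever it uses a new node, it takes the smallest unused index. Only the first $n'=n\wedge2T$ nodes then matter, and we discard the others.

Let $\mu_0$ be the law of their labels, let $P_\beta$ be the product of Bernoulli$(\beta)$ laws, and put $I_0=\KL(\mu_0\|P_\beta)$. The law of all $n$ labels is the product law conditioned on the most likely value of the sum, so its divergence from the product law is at most $\log(n+1)$. Lemma~\ref{lem:shearer}, applied to $j=\lfloor n/n'\rfloor$ disjoint sets of $n'$ nodes, gives $jI_0\le\log(n+1)\le\log((j+1)n')$. Therefore
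\begin{equation}\label{eq:I0}
I_0\le\log(4T).
\end{equation}

Fix $\eps<\beta\wedge\frac1{240}$ with $h(\eps)\le\frac12\log(1/\alpha)$. Set
\[
\bar D=D\vee(M/T)\le2,\qquad \bar R=R+I_0/\bar D,\qquad\theta=\eps^6\bar D .
\]
Consider an observer who sees the answers and some labels. Let $\pi_i$ denote the observer's current posterior probability that $x_i=1$. Node $i$ is \emph{known} if $\pi_i\in\{0,1\}$. A query is \emph{active} unless both its endpoints are known when it is made. After each answer, labels are disclosed to the observer as follows.
\begin{enumerate}
\item[(a)] If the query was active, then with probability $\theta$, independently of everything else, both endpoints are disclosed.
\item[(b)] As long as some node satisfies $0<\pi_i\wedge(1-\pi_i)\le\eps$, the first such node is disclosed.
\end{enumerate}

Let $\cG_t$ be the observer's information at the end of round $t$. Let $\mu_t$ be the posterior given $\cG_t$, with means $\pi_i(t)$ and covariances $\Gamma_{ij}(t)$. At the end of every round, and at time $0$, each node is known or has $\pi_i\wedge(1-\pi_i)>\eps$. The pair $e_t$ is $\cG_{t-1}$-measurable. By (NR), given $\cG_{t-1}$ and the labels, its answer is still Bernoulli with mean $p$ or $q$.

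Put $b_t=\P(e_t\text{ is bad}\mid\cG_{t-1})$, so that $R=\sum_t\E b_t$. We use five further quantities:
\begin{itemize}
\item $N$, the expected number of nodes known at time $T$;
\item $Q$, the expected number of active queries;
\item $U$, the expected total decrease of the posterior entropy caused by disclosures;
\item $I=\E\KL(\mu_T\|P_\beta)$;
\item $S=\sum_t\E|\Gamma_{e_t}(t-1)|$, to which only active queries contribute.
\end{itemize}

\begin{lem}\label{lem:book}
We have
\begin{gather}
M\le N+MQ/T,\qquad \eps Q\le R+2S,\label{eq:count}\\
N\log(1/\alpha)\le I\le I_0+DR+U,\qquad U\le2\theta Q+h(\eps)N.\label{eq:info}
\end{gather}
\end{lem}
\begin{proof}
Suppose that $\mathcal N$ nodes are known at time $T$. Inactive queries join two of them, so there are at most $\mathcal N(\mathcal N\wedge B)/2$ such queries. If $\mathcal N\le M$, this is at most $\mathcal Nd/2=T\mathcal N/M$. If $\mathcal N>M$, the bound $T\mathcal N/M$ is trivial. Taking expectations gives the first inequality.

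If the endpoints of $e_t$ have posterior means $u,v$, then $b_t=u(1-v)+v(1-u)-2\Gamma_{e_t}(t-1)$. The sum $u(1-v)+v(1-u)$ is at least $u\wedge(1-u)$ and at least $v\wedge(1-v)$. It thus exceeds $\eps$ for an active query, which gives the second inequality.

By Lemma~\ref{lem:shearer}, $I\ge\E\sum_i\kl(\pi_i(T),\beta)\ge N\log(1/\alpha)$. Since $\mu_t$ is a martingale, $I=I_0+H(\mu_0)-\E H(\mu_T)$. The expected entropy decrease due to answer $t$ is its mutual information with the labels. This is at most the mean divergence of its conditional law from Bernoulli$(p)$, which is $Db_t$.

Finally, a disclosure of type (a) removes at most $\log4\le2$ of entropy in expectation. One of type (b) removes at most $h(\eps)$ in expectation, and makes a new node known.
\end{proof}

\subsection{A Pinning Lemma for Adaptive Queries}
The next lemma says that a strategy which never repeats a pair cannot keep finding correlated pairs.

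\begin{lem}\label{lem:pin}
With $I'=I/\sqrt\theta$, we have $S\le2\sqrt{QI'}+I'$.
\end{lem}
\begin{proof}
Write $\Delta_t=\pi(t)-\pi(t-1)$. Orthogonality of martingale increments, Pinsker's inequality and Lemma~\ref{lem:shearer} give
\begin{equation}\label{eq:qv}
\E\sum_t\|\Delta_t\|_2^2=\E\sum_i(\pi_i(T)-\beta)^2\le I/2 .
\end{equation}
If $e_t$ is active and $i\in e_t$, then $x_i$ is disclosed with probability at least $\theta$. Under any law, $\operatorname{Var}(\E[x_j\mid x_i])\ge4\operatorname{Cov}(x_i,x_j)^2$. Hence $\E[\|\Delta_t\|_2^2\mid\cG_{t-1}]\ge4\theta\|\Gamma_{i\cdot}(t-1)\|_2^2$. By \eqref{eq:qv} and Cauchy--Schwarz,
\begin{equation}\label{eq:rows}
\E\sum_{t\text{ active}}\ \sum_{i\in e_t}\|\Gamma_{i\cdot}(t-1)\|_2\le\sqrt{QI/(2\theta)} .
\end{equation}

Define weights $w_e(t)$ on pairs, all zero at time $0$. An inactive query changes nothing. An active query $e_t$ receives weight $1$, and the weights of the other pairs meeting $e_t$ are multiplied by $1-\sqrt\theta$. Then $w(t)$ is $\cG_{t-1}$-measurable, and summing a geometric series gives
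\begin{equation}\label{eq:deg}
\sum_jw_{ij}(t)\le\theta^{-1/2}\qquad\text{for every }i .
\end{equation}

Let $\Psi_t=\sum_ew_e(t)|\Gamma_e(t)|$. By (NR), $w_{e_t}(t-1)=0$. By \eqref{eq:deg} and $w\le1$, we have $\sum_jw_{ij}|\Gamma_{ij}|\le\theta^{-1/4}\|\Gamma_{i\cdot}\|_2$. Therefore
\[
\sum_ew_e(t)|\Gamma_e(t-1)|\ge\Psi_{t-1}+|\Gamma_{e_t}(t-1)|-\theta^{1/4}\,\one_{\{t\text{ active}\}}\sum_{i\in e_t}\|\Gamma_{i\cdot}(t-1)\|_2 .
\]
On the other hand, $\Gamma_{ij}(t-1)=\E[\Gamma_{ij}(t)+\Delta_{t,i}\Delta_{t,j}\mid\cG_{t-1}]$. With \eqref{eq:deg}, this gives
\[
\sum_ew_e(t)|\Gamma_e(t-1)|\le\E\Big[\Psi_t+\frac{\|\Delta_t\|_2^2}{2\sqrt\theta}\ \Big|\ \cG_{t-1}\Big].
\]
Combine the two displays, sum over $t$, and use \eqref{eq:qv} and \eqref{eq:rows}:
\[
S\le\E\Psi_T+I'/4+\sqrt{QI'/2}.
\]

It remains to bound $\E\Psi_T$. The law of two labels is at total variation distance $2|\Gamma_e|$ from the product of its marginals. By Pinsker's inequality, $8\Gamma_e^2$ is at most their mutual information, and hence at most the divergence of their law from any product law. Lemma~\ref{lem:shearer} and \eqref{eq:deg} now give $\E\sum_ew_e(T)\Gamma_e(T)^2\le I'/8$. Since $\E\sum_ew_e(T)\le Q$, we get $\E\Psi_T\le\sqrt{QI'/8}$.
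\end{proof}

\begin{lem}\label{lem:close}
With constants independent of $\eps$,
\[
N\le C\bar D\bar R,\qquad Q\le C\eps^{-5}\bar R,\qquad S\le C\eps^{-4}\bar D^{1/4}\bar R,\qquad U\le Ch(\eps)\bar D\bar R .
\]
\end{lem}
\begin{proof}
By \eqref{eq:count} and Lemma~\ref{lem:pin}, $\eps Q\le R+\eps Q/2+(8/\eps+2)I'$, so $Q\le20\eps^{-2}(R+I')$. By \eqref{eq:info} and the choice of $\eps$, we have $h(\eps)N\le I/2$, and then
\[
I\le2\bar D\bar R+4\theta Q\le2\bar D\bar R+80\eps^4\bar DR+80\sqrt2\,\eps I\le3\bar D\bar R+I/2 .
\]
Thus $I\le6\bar D\bar R$ and $I'\le6\eps^{-3}\bar D^{1/2}\bar R$. The four bounds follow by substitution, using $\eps\le h(\eps)$ for the last one.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:rate} and \ref{thm:const}(i)}
Fix $\eps$ in terms of $\alpha$. By \eqref{eq:count}, Lemma~\ref{lem:close} and \eqref{eq:I0},
\[
M\le N+\bar DQ\le C(\bar DR+\log(4T)).
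\]
Since $M\ge\sqrt{2T}$, this gives $R\ge cM/\bar D=c(T\wedge M/D)$ once $T$ exceeds a constant. For smaller $T$, it suffices to note that the first query is bad with probability at least $2\alpha\beta$. This proves the lower bound of Theorem~\ref{thm:rate}.

Now let $\Lambda\to\infty$ with $\eps$ fixed. Then $M/T=2D/\Lambda$, so eventually $\bar D=D$. Also $T\to\infty$. Uniformly over strategies, we obtain
\begin{equation}\label{eq:asy}
M\le N+o(D\bar R),\qquad I_0=o(M),\qquad D\bar R=DR+o(M).
\end{equation}
By \eqref{eq:info} and Lemma~\ref{lem:close}, $M\log(1/\alpha)\le(1+Ch(\eps)+o(1))D\bar R$. Since $1/\alpha=1+\lambda$, letting $\eps\to0$ proves the lower bound of Theorem~\ref{thm:const}(i).

\subsection{The Potential}
For $\kappa\in[1,2]$, let $V$ be the continuous function on $[0,1]$ with
\[
V(0)=V(1)=0,\qquad -V''(u)=\frac1{u(1-u)}\Big(\kappa\wedge\frac1{u\vee(1-u)}\Big),
\]
and let $\varphi=\kappa h-V$. Both functions are concave, nonnegative and symmetric about $1/2$. For a law $\mu$ of finitely many labels, with means $\pi_i$, define
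\[
\Phi(\mu)=-\kappa H(\mu)+\sum_i\varphi(\pi_i)=\kappa\TC(\mu)-\sum_iV(\pi_i),
\]
where $\TC(\mu)=\sum_ih(\pi_i)-H(\mu)\ge0$. Note that $\TC(\mu_0)=I_0$.

\begin{lem}\label{lem:end}
If a random variable $\Phi_T$ satisfies $\Phi_T\ge-\sum_iV(\pi_i(T))$, then $\E\Phi_T-\Phi(\mu_0)\ge g(\kappa)N-2I_0$.
\end{lem}
\begin{proof}
Let $G(u)=V(\beta)+V'(\beta)(u-\beta)-V(u)$, which is nonnegative. Since $\E\pi_i(T)=\beta$, the left-hand side is at least $\E\sum_iG(\pi_i(T))-\kappa I_0$. As $V'(\beta)\ge0$,
\[
G(1)\ge G(0)=V(\beta)-\beta V'(\beta)=-\int_0^\beta uV''(u)\,du=g(\kappa).\qedhere
\]
\end{proof}

We now bound the effect of one answer on two labels. Let $\nu$ be a law on $\{0,1\}^2$ with means $u,v$ and covariance $\Gamma$, and let $b=\nu(x_1\ne x_2)$. For $\ell>0$, multiply the masses of $(0,1)$ and $(1,0)$ by $\ell$. The total mass becomes $Z=Z(\ell)=1-b+b\ell$. Call the normalized law $\nu_\ell$ and its means $u_\ell,v_\ell$, and put
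\[
F_\nu(\ell)=Z(\ell)\,\Phi(\nu_\ell).
\]
Since $Z$, $Zu_\ell$ and $Zv_\ell$ are affine in $\ell$, differentiation gives
\begin{equation}\label{eq:F2}
F_\nu''(\ell)=\frac{\kappa\,b(1-b)}{\ell Z}+Z\varphi''(u_\ell)(u_\ell')^2+Z\varphi''(v_\ell)(v_\ell')^2 .
\end{equation}
Here $\ell u_\ell'$ is the covariance of $x_1$ and $\one_{\{x_1\ne x_2\}}$ under $\nu_\ell$, so $|\ell u_\ell'|\le u_\ell(1-u_\ell)$, and likewise for $v_\ell$. The terms involving $\varphi'$ or $\varphi''$ therefore vanish as a mean tends to $0$ or $1$. It follows that $F_\nu'(\ell)$ and $F_\nu''(\ell)$ are jointly continuous in $(\nu,\ell,\kappa)$, with $\nu$ ranging over the closed simplex.

Suppose $q>0$, and put $\ell_1=q/p$ and $\ell_0=(1-q)/(1-p)\le2$. After the answer, the posterior is $\nu_{\ell_1}$ with probability $pZ(\ell_1)$ and $\nu_{\ell_0}$ with probability $(1-p)Z(\ell_0)$. The expected change of $\Phi$ is thus $\mathcal DF_\nu$, where
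\[
\mathcal DF=pF(\ell_1)+(1-p)F(\ell_0)-F(1).
\]
We have $p\ell_1+(1-p)\ell_0=1$ and $\mathcal D(\ell\log\ell)=D$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\ell F''(\ell)\le a\ \text{ on }[\ell_1,\ell_0]\quad\Longrightarrow\quad\mathcal DF\le aD .
\end{equation}

\begin{lem}\label{lem:two}
For $r_0,\zeta>0$ there is $C_\zeta$, depending only on $r_0$ and $\zeta$, such that the following holds. If $q/p\ge r_0$ and $\kappa=1+q/(p+q)$, then every $\nu$ satisfies
\[
\mathcal DF_\nu\le D\,(b+\zeta+C_\zeta|\Gamma|).
\]
\end{lem}
\begin{proof}
Let $\bar\nu$ be the product of the marginals of $\nu$. Each of its four masses differs from that of $\nu$ by $|\Gamma|$. By uniform continuity, $\ell|F_\nu''-F_{\bar\nu}''|\le\zeta+C_\zeta|\Gamma|$ on $[r_0,2]$. In view of \eqref{eq:jensen}, it suffices to prove $\mathcal DF_\nu\le Db$ for a product law $\nu$. By continuity, we may assume $0<u,v<1$.

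\emph{Case $b\ge1/2$.} For $\ell\ge\ell_1$ we have $\kappa\le1+\ell$. Then \eqref{eq:F2} and the concavity of $\varphi$ give $\ell F_\nu''\le\kappa b/(1+\ell)\le b$, and \eqref{eq:jensen} applies.

\emph{Case $b<1/2$.} The means lie on the same side of $1/2$. By symmetry, assume that the odds $y=u/(1-u)$ and $z=v/(1-v)$ are below $1$. Put $\Theta(\ell)=b\,\ell\log\ell-F_\nu(\ell)$. We must show that $\mathcal D\Theta\ge0$.

Rescale all masses, and hence $\Theta$, by $(1+y)(1+z)$. The four masses become $1,y\ell,z\ell,yz$, and from now on $Z$ denotes their sum. Then
\[
Zu_\ell=y(\ell+z),\qquad Z(1-u_\ell)=1+z\ell,\qquad\frac{u_\ell'}{u_\ell(1-u_\ell)}=\frac{1-z^2}{(\ell+z)(1+z\ell)} .
\]
Set $\rho_z=(\ell+z)/(1+z\ell)$ and $\omega_z=\rho_z+1/\rho_z$. The identity
\[
\frac{\ell(1-z^2)^2}{(\ell+z)(1+z\ell)}=(\rho_z-z)(1/\rho_z-z)=1+z^2-z\omega_z
\]
yields
\[
\frac{Z(u_\ell')^2}{u_\ell(1-u_\ell)}=\frac{y(1+z^2-z\omega_z)}{\ell Z},\qquad
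\frac{Z(u_\ell')^2}{u_\ell(1-u_\ell)^2}=\frac{y(1+z^2-z\omega_z)}{\ell(1+z\ell)} .
\]
The same formulas hold for $v_\ell$, with $y$ and $z$ exchanged.

For all $w\in(0,1)$ we have $\varphi''(w)\le-\frac\kappa{w(1-w)}+\frac1{w(1-w)^2}$. Inserting this in \eqref{eq:F2} gives $\Theta''\ge\mathcal S-\kappa\mathcal T$, where
\begin{align*}
\ell Z\,\mathcal T&=(y+z)(1+yz)-y(1+z^2-z\omega_z)-z(1+y^2-y\omega_y)=yz(\omega_y+\omega_z),\\
\ell\,\mathcal S&=y+z-\frac{y(1+z^2-z\omega_z)}{1+z\ell}-\frac{z(1+y^2-y\omega_y)}{1+y\ell}.
\end{align*}
Since $Z/(1+z\ell)=1+y\rho_z$, the second line reads
\[
\ell Z\,\mathcal S=yz\big[(1+y\rho_z)(\omega_z+\ell-z)+(1+z\rho_y)(\omega_y+\ell-y)\big].
\]
As $z\le1$, we have $\rho_z\ge z$, so $\rho_z(\omega_z+\ell-z)=1+\rho_z(\rho_z+\ell-z)\ge1$. The same holds for $y$. The bracket is therefore at least $\omega_y+\omega_z+2\ell$. Moreover $\rho_y$ and $\rho_z$ lie between $\ell$ and $1$, so $\omega_y,\omega_z\le\ell+1/\ell$. Hence
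\[
\Theta''(\ell)\ge\frac{2yz}{Z(\ell)}\,\phi(\ell),\qquad\text{where }\phi(\ell)=2-\kappa-\frac{\kappa-1}{\ell^2}.
\]

Since $\kappa\le3/2$, the function $\phi$ is nonnegative on $[1,\ell_0]$. On $[\ell_1,1]$ it is increasing, with mean value $2-\kappa-(\kappa-1)/\ell_1=0$. The function $(\ell-\ell_1)/Z(\ell)$ is increasing as well, so Chebyshev's integral inequality gives
\[
\int_{\ell_1}^1(\ell-\ell_1)\Theta''(\ell)\,d\ell\ge0 .
\]
By Taylor's formula, $\Theta$ lies above its tangent at $1$ at both points $\ell_0$ and $\ell_1$. Thus $\mathcal D\Theta\ge0$.
\end{proof}

When $q=0$, an edge shows that the two labels are equal, and we then count them as a single label. For a single label with mean $w$, the potential is $-V(w)$. The expected change of the potential becomes
\[
\mathcal D_0(\nu)=pF_\nu^*+(1-p)F_\nu\Big(\frac1{1-p}\Big)-F_\nu(1),\qquad F_\nu^*=-(1-b)\,V\Big(\frac{\nu(1,1)}{1-b}\Big),
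\]
with $F_\nu^*=0$ if $b=1$.

\begin{lem}\label{lem:zero}
Let $q=0$ and $\kappa=2$. For $\zeta>0$ there is $C_\zeta$, depending only on $\zeta$, such that every $\nu$ satisfies
\[
\mathcal D_0(\nu)\le D\,(b+D+\zeta+C_\zeta|\Gamma|).
\]
\end{lem}
\begin{proof}
By \eqref{eq:F2}, $F_\nu''\le1/2$ on $[1,2]$. Hence $\mathcal D_0(\nu)\le p\,\Xi(\nu)+p^2$, where $\Xi(\nu)=F_\nu^*+F_\nu'(1)-F_\nu(1)$. The function $\Xi$ is continuous on the simplex, and $p\le D$. It therefore suffices to prove $\Xi(\nu)\le b$ for a product law with $0<u,v<1$.

For such a law, $\TC(\nu_\ell)$ has its minimum $0$ at $\ell=1$, and the derivative of $u_\ell$ there is $u(1-u)(1-2v)$. So $\Xi=F_\nu^*+\Xi_1+\Xi_2$, where
\[
\Xi_1=(1-b)V(u)-u(1-u)(1-2v)V'(u)
\]
and $\Xi_2$ is obtained by exchanging $u$ and $v$. Each of the three terms is unchanged when both labels are flipped.

Put $f(u)=\log\frac{1-u}u$. For $u\le1/2$ we have $V(u)=u(2+f(u))$ and $u(1-u)V'(u)=(1-u)V(u)-u$. For such $u$ and any $v$, it follows that
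\[
\Xi_1=vV(u)+u(1-2v)=u+uvf(u).
\]
Up to flipping both labels and exchanging the nodes, there are two cases.

If $u,v\le1/2$, then $F_\nu^*=-uv(2+f(u)+f(v))$, and $\Xi=u+v-2uv=b$.

If $u\le w\le1/2$, where $w=1-v$, then
\begin{gather*}
\Xi_1=u+u(1-w)f(u),\qquad\Xi_2=w+w(1-u)f(w),\\
F_\nu^*=-u(1-w)(2+f(u)-f(w)).
\end{gather*}
Here $1-b=u+w-2uw\le2w(1-w)$. Adding the three terms gives
\[
b-\Xi=1-2w-(1-b)f(w)\ge2w(1-w)\big(\sinh f(w)-f(w)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Lower Bound in Theorem~\ref{thm:const}(ii), and Part (iii)}

\paragraph{First term of $\gamma$.} Assume $r>0$; for $r=0$ the second term is the larger one. Take $\kappa=1+q/(p+q)$ and follow $\Phi(\mu_t)$.

An answer depends on the labels only through those of its two endpoints. The expected decrease of $H(\mu_t)$ that it causes is therefore the same as for the law of these two labels. For every other node, $\varphi(\pi_i)$ does not increase in expectation, by concavity. So Lemma~\ref{lem:two}, with $r_0=r/2$, bounds the expected increase of $\Phi$ due to an active answer. An inactive answer changes nothing. By concavity again, disclosures contribute at most $\kappa U$ in total. Lemma~\ref{lem:end} then gives
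\begin{equation}\label{eq:final}
g(\kappa)N\le2I_0+D\big(R+(D+\zeta)Q+C_\zeta S\big)+2U .
\end{equation}
Keep $\eps$ and $\zeta$ fixed. Since $D\to0$, Lemma~\ref{lem:close} and \eqref{eq:asy} turn this into
\[
g(\kappa)M\le\big(1+C\zeta\eps^{-5}+Ch(\eps)+o(1)\big)\big(DR+o(M)\big).
\]
Let $\zeta\to0$ and then $\eps\to0$. We obtain $\liminf DR^*/M\ge g(1+r/(1+r))$.

\paragraph{The case $q=0$.} Take $\kappa=2$. Call \emph{clusters} the connected components of the graph of discovered edges. The nodes of a cluster $\mathcal C$ share one label, with posterior mean $\pi_{\mathcal C}$. Put
\[
\Phi_t=-2H(\mu_t)+\sum_{\mathcal C}\varphi(\pi_{\mathcal C}(t)),
\]
so that $\Phi_0=\Phi(\mu_0)$. Since $H(\mu_T)\le\sum_{\mathcal C}h(\pi_{\mathcal C}(T))$ and $V\ge0$, Lemma~\ref{lem:end} applies to $\Phi_T$.

An answer inside a cluster, or to an inactive query, leaves $\Phi_t$ unchanged. For an active query between two clusters, the argument above bounds the expected increase by $\mathcal D_0(\nu)$, where $\nu$ is the posterior law of the two endpoints. By Lemma~\ref{lem:zero}, \eqref{eq:final} holds with $g(2)=\lambda$. Hence $R^*\ge(1-o(1))\lambda M/D$ when $q=0$.

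\paragraph{Second term of $\gamma$.} Let $r<1$ and $p'=(p-q)/(1-q)$. In the model with parameters $(p',0)$, replace each answer by its maximum with an independent Bernoulli$(q)$ variable. This produces the model $(p,q)$, so $R^*(p,q)\ge R^*(p',0)$.

Put $D'=\kl(0,p')=\log\frac{1-q}{1-p}$. By \eqref{eq:D}, $D=q\log(q/p)+(1-q)D'\le D'$, so $D'd\to\infty$. By \eqref{eq:Ds}, $D\to0$ and $r<1$ force $p\to0$, so $D'\sim p-q\to0$. The case $q=0$ gives $R^*\ge(1-o(1))\lambda M/D'$. Finally, $D/D'\to1+r\log r/(1-r)$.

\paragraph{Part (iii).} By \eqref{eq:g}, $g(\kappa)/\lambda$ is the mean of $1\wedge\kappa(1-u)$ under the density proportional to $(1-u)^{-2}$ on $[0,\beta]$. It is thus nondecreasing in $\kappa$, smallest at $\beta=1/2$, and equal to $1$ when $\kappa\ge1+\lambda$. The second term of $\gamma$ decreases in $r$. For $\beta=1/2$ and $r=0.096$, the two terms equal $0.7501\ldots$ and $0.7511\ldots$, so $\gamma>3/4$ in all cases. \qed

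\section{Proof of the Upper Bounds}

\begin{prop}\label{prop:up}
If $M\le c_0n$, then $\psi^*$ satisfies (NR), (SpS) and (IL). If moreover $\Lambda\ge C$, then
\[
R(\psi^*)\le\big(1+C\Lambda^{-1/36}+C\xi\big)\frac{1-q}{1-p}\,\frac{\lambda M}D .
\]
\end{prop}

This proposition implies all the upper bounds. Indeed, we always have $R(\psi^*)\le T=\Lambda M/(2D)$, which handles bounded $\Lambda$. Also $(1-q)/(1-p)\le2\wedge(1+2\sqrt D)$, by \eqref{eq:Ds}.

\subsection{Admissibility}
A core node is used at most $d/2$ times in each of Steps 1 and 2. A candidate is used at most $k+d'\le d$ times, and a fallback node at most $d$ times. So (SpS) holds, and (NR) and (IL) hold by construction.

A fallback clique has at most $2d$ nodes and at least $d^2/4$ pairs, so eight of them suffice. A block therefore draws at most $d/2+W+16d\le54d/\xi$ nodes. All blocks together draw at most $54M/\xi=54\xi n$ nodes, which is less than $n/2$ for small $c_0$. Consequently, given the past and the labels of all nodes already drawn,
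\begin{equation}\label{eq:fresh}
\big|\P(\text{the next node drawn has label }1)-\beta\big|\le108\,\xi .
\end{equation}

We now analyse one block, conditionally on the previous ones, with $\Lambda$ large and $c_0$ small. We let the block run to the end of Step 3 even if its budget is spent earlier, which can only add bad queries.

\subsection{Step 1}
\begin{lem}\label{lem:core}
With probability at least $1-Ce^{-cd^{1/3}}$, Step 1 stops and the following hold.
\begin{enumerate}
\item $mD\asymp\Lambda^{1/3}$.
\item All but $C\Lambda^{-1/6}m$ nodes of $K$ lie in one community, called the target. If $\alpha>1/2$, the target has label $0$.
\item $|\hat p-p|+|\hat q-q|\le C\Lambda^{-1/6}\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
For each $m$ in the grid, let $\sigma_i=1-2x_i$ on the first $m$ nodes, and put
\[
\bar A=\frac{p+q}2\one\one^\top+\frac\delta2\sigma\sigma^\top,\qquad E_m=m^{3/2}\sqrt p+m .
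\]
Given the labels and $v,w\in\{\pm1\}^m$, the off-diagonal part of $v^\top(A-\bar A)w$ is a sum of independent centred terms bounded by $2$, with total variance at most $2m^2p$. The diagonal part is at most $m$. Bernstein's inequality and a union bound give $\|A-\bar A\|_{\infty\to1}\le CE_m$ with probability at least $1-e^{-m}$.

Let $\beta_0=1/4$ if $\alpha=1/2$, and $\beta_0=\frac12(\beta\wedge(\alpha-\frac12))$ otherwise. By \eqref{eq:fresh} and Azuma's inequality, the fraction of labels $1$ among the $m$ nodes is within $\beta_0$ of $\beta$ with probability at least $1-2e^{-cm}$. We work on the event that both properties hold for every $m$ in the grid. It has the stated probability.

\emph{The semidefinite program.} Let $a=\Pi\sigma$. Then $a_i$ has the sign of $\sigma_i$, $c\le|a_i|\le2$, and $\Pi\bar A\Pi=\frac\delta2aa^\top$. For every feasible $X$,
\[
\langle aa^\top,\sigma\sigma^\top-X\rangle=\sum_{i,j}|a_ia_j|\,|X_{ij}-\sigma_i\sigma_j| .
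\]
Since $\Pi$ at most doubles the sup norm, Lemma~\ref{lem:groth} gives $|\langle\Pi(A-\bar A)\Pi,X\rangle|\le CE_m$. Comparing $\hat X$ with the feasible matrix $\sigma\sigma^\top$, we get
\begin{equation}\label{eq:sdp}
\Big|\langle\Pi A\Pi,\hat X\rangle-\frac\delta2\|a\|_1^2\Big|\le CE_m,\qquad\|\hat X-\sigma\sigma^\top\|_1\le CE_m/\delta .
\end{equation}

\emph{The stopping size.} We have $m^2p/2\le\one^\top\bar A\one\le m^2p$ and $CE_m\le m^2p/4+C'm$. Hence the denominator in \eqref{eq:stop} is of order $E_m$. By \eqref{eq:Ds},
\[
\delta m^2/E_m\asymp\sqrt{mD}\wedge m\delta\qquad\text{and}\qquad\delta\ge D/2 .
\]
So the left-hand side of \eqref{eq:stop} lies between $c\sqrt{mD}-C$ and $C\sqrt{mD}+C$. The right-hand side is $(\Lambda/(mD))^{1/4}$. For large $\Lambda$, the test therefore fails when $mD\le c\Lambda^{1/3}$ and succeeds when $mD\ge C\Lambda^{1/3}$. Along the grid, $mD$ doubles from at most $2\Lambda^{1/3}$ to at least $\Lambda/4$. This proves the first claim, and shows that $E_m\le C\Lambda^{-1/6}\delta m^2$ at the stopping size.

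\emph{Rounding.} By \eqref{eq:sdp}, the sign vector of some row of $\hat X$ differs from $\pm\sigma$ in at most $C\Lambda^{-1/6}m$ places. A sign vector $v$ that differs from $\sigma$ in $j$ places has $\|vv^\top-\sigma\sigma^\top\|_1=4j(m-j)$. By the triangle inequality, the selected $v$ also differs from $\pm\sigma$ in at most $C\Lambda^{-1/6}m$ places. With the choice of $\beta_0$, this gives the second claim and $|K'|\ge cm$.

Finally, replacing $A$ by $\bar A$ changes $\hat p$ and $\hat q$ by at most $CE_m/m^2$, and the misclassified nodes contribute at most $C\Lambda^{-1/6}\delta$. This gives the third claim.
\end{proof}

\subsection{Steps 2 and 3}
Condition on Step 1 and on the labels of its nodes, and suppose that the conclusions of Lemma~\ref{lem:core} hold. Then
\[
\eta\asymp\Lambda^{-1/18},\qquad kD\asymp1/\eta,\qquad W\le Cd/\eta,\qquad d'<L\le(1+C\eta)\frac{2T_j}d\le3d .
\]
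The estimation errors are at most $C\eta^3\delta$, so
\begin{equation}\label{eq:tilde}
\tilde q-q\ \text{ and }\ p-\tilde p\ \text{ belong to }\ [\eta\delta/2,\ 2\eta\delta].
\end{equation}
For $z\ge q+\sqrt\eta\,\delta$ we have $z-\tilde q\ge(1-2\sqrt\eta)(z-q)$. Restrict the integral \eqref{eq:D} for $\kl(\tilde q,\tilde p)$ to $[q+\sqrt\eta\,\delta,\ p-2\eta\delta]$. The omitted part of the integral for $D$ is at most $C\sqrt\eta\,\delta^2/p$, so \eqref{eq:Ds} gives
\begin{equation}\label{eq:Dtilde}
\kl(\tilde q,\tilde p)\ge(1-C\sqrt\eta)D .
\end{equation}

Step 2 makes at most $Wk$ queries. At any moment, at most $k+Wk/\lfloor d/2\rfloor\le C\eta^4m$ nodes of $K$ are unavailable, while $|K|\ge m/2$. Each partner therefore lies outside the target with conditional probability at most $C\eta^3\le\eta/2$. By \eqref{eq:tilde}, each answer has conditional mean at least $\tilde p$ if the candidate is in the target, and at most $\tilde q$ if it is not. Since $\tau$ is nondecreasing in the answers, a monotone coupling with i.i.d.\ answers lets us apply Lemma~\ref{lem:sprt} with parameters $(\tilde p,\tilde q)$.

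By \eqref{eq:fresh}, each candidate is accepted with conditional probability at least
\[
a_0=(\alpha-108\xi)\,\P_{\tilde p}(\tau=\infty)\ge\chi/6 .
\]
At most $L$ candidates are accepted, so the expected number of candidates drawn is at most $L/a_0$. The bad queries of the block fall into five groups.

\begin{enumerate}
\item \emph{Screening of candidates outside the target.} By Lemma~\ref{lem:sprt} and \eqref{eq:Dtilde}, the expected number of these queries is at most
\[
\frac L{a_0}(\beta+108\xi)\,\E_{\tilde q}\tau\le(1+C\sqrt\eta+C\xi)\,\frac{1-q}{1-p}\,\frac\lambda D\,\frac{2T_j}d .
\]
\item \emph{Screening against core nodes outside the target.} The expected number is at most $C\eta^3Wk\le C\eta d/D$.
\item \emph{Step 1.} It makes at most $m^2\le C\Lambda^{-1/3}d/D$ queries.
\item \emph{Step 3.} Every bad query involves an accepted node outside the target. Since $(\sqrt{\tilde p}-\sqrt{\tilde q})^2\ge cD$, Lemma~\ref{lem:sprt} bounds the expected number of such nodes by $2We^{-c/\eta}$. Each is used at most $d$ times. As $d^2=\Lambda d/D$, the expected total is at most $C\eta^{-19}e^{-c/\eta}d/D\le C\eta d/D$.
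\item \emph{Failures.} Since $Wa_0\ge6d\ge2L$, Chernoff's bound shows that fewer than $L$ candidates are accepted with probability at most $e^{-cd}$. On this event, or when Lemma~\ref{lem:core} fails, we charge the whole budget $T_j\le2d^2$. The expected charge is at most $Cd^2e^{-cd^{1/3}}\le C\le C\Lambda^{-1}d/D$.
\end{enumerate}

Since $2T_j/d\ge d/2$, groups 2 to 5 are absorbed in the error term of group 1. Summing over the blocks and using $\sum_j2T_j/d=M$ proves Proposition~\ref{prop:up}. \qed

\section{Auxiliary Inequalities}
The first lemma is the relative-entropy form of Shearer's inequality; see \cite{MT}.

\begin{lem}\label{lem:shearer}
Let $P$ be a product law on $\{0,1\}^n$ and let $\mu$ be any law. Give weights $w_e\ge0$ to subsets $e$ of the coordinates, with $\sum_{e\ni i}w_e\le1$ for every $i$. Then the marginals on these subsets satisfy $\sum_ew_e\KL(\mu_e\|P_e)\le\KL(\mu\|P)$.
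\end{lem}
\begin{proof}
Let $k_i=\E_\mu\KL(\mu(x_i\in\cdot\mid x_1,\dots,x_{i-1})\|P_i)\ge0$. The chain rule gives $\KL(\mu\|P)=\sum_ik_i$. The chain rule and convexity give $\KL(\mu_e\|P_e)\le\sum_{i\in e}k_i$.
\end{proof}

\begin{lem}[Grothendieck's inequality; see \cite{GV}]\label{lem:groth}
For a real $m\times m$ matrix $E$, put $\|E\|_{\infty\to1}=\max_{v,w\in\{\pm1\}^m}v^\top Ew$. Every positive semidefinite $X$ with unit diagonal satisfies $|\langle E,X\rangle|\le2\|E\|_{\infty\to1}$.
\end{lem}

\begin{thebibliography}{99}
\bibitem{CK} K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. \emph{COLT}, 2014.
\bibitem{EBK} M. Eichhorn, S. Banerjee and D. Kempe. Online team formation under different synergies. arXiv:2210.05795.
\bibitem{Fel} D. Feldman. Contributions to the ``two-armed bandit'' problem. \emph{Ann. Math. Statist.} 33, 1962.
\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model I. \emph{Physica} 57, 1972.
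\bibitem{GILL} C. Giraud, Y. Issartel, L. Leh\'ericy and M. Lerasle. Pair-matching: link prediction with adaptive queries. arXiv:1905.07342.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
\bibitem{LPXG} L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{MT} M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem{MS} A. Mazumdar and B. Saha. Clustering with noisy queries. \emph{NeurIPS}, 2017.
\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications} 19, 2008.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
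\bibitem{Sen} F. Sentenac, J. Yi, C. Calauz\`enes, V. Perchet and M. Vojnovi\'c. Pure exploration and regret minimization in matching bandits. arXiv:2108.00230.
\bibitem{Wald} A. Wald. \emph{Sequential Analysis}. Wiley, 1947.
\bibitem{XH} J. Xia and Z. Huang. Optimal clustering with noisy queries via multi-armed bandit. arXiv:2207.05376.
\bibitem{YP} S.-Y. Yun and A. Prouti\`ere. Community detection via random and adaptive sampling. \emph{COLT}, 2014.
\end{thebibliography}

\end{document}
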